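\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,bbm,hyperref}
\usepackage[margin=2.2cm,a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\hi}{\mathcal H}
\newcommand{\hik}{\mathcal K}
\newcommand{\W}{\mathcal W}
\newcommand{\V}{\mathcal V}
\newcommand{\Ch}{\mathcal C}
\newcommand{\G}{\mathcal G}
\newcommand{\Lin}{\mathcal L}
\newcommand{\Dm}{\mathcal D}
\newcommand{\sll}{\mathfrak s}
\newcommand{\id}{\mathbbm 1}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Ad}{Ad}

\begin{document}

\title[A sharp identifiability threshold for quantum Markov chains]{Equivalence classes and a sharp identifiability threshold for quantum Markov chains with mixed output}
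\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how much of a quantum Markov chain can be recovered from its stationary output when part of the environment is never observed, so that the output is a mixed finitely correlated state. Let $D\geq2$, $k\geq2$ and $r$ be the dimensions of the memory, of an observed unit and of a hidden unit. We prove that if $r\leq(k-1)D^2$, then almost every chain is determined, among chains of the same or smaller dimensions, up to unitary changes of basis in the memory and the hidden unit. It can then be estimated at rate $n^{-1/2}$. The bound is sharp for all $D$ and $k$. At $r=(k-1)D^2+1$ almost every equivalence class consists of finitely many unitary orbits, and on an open set there are at least $2^{D^2-1}$ of them. For larger $r$ there is almost surely a continuum, whose local dimension we compute. We also treat chains driven by a mixed i.i.d.\ input. Unless the input is maximally mixed, the output of almost every interaction determines both the input state and the interaction on its support, up to the evident unitary freedom, among such chains with no larger memory.
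\end{abstract}

\maketitle

\section{Introduction}

An open quantum system is often seen only through what it emits, and system identification asks which features of its dynamics can be read off from this signal. In the discrete time input-output model, a memory $\hi=\C^D$ meets a stream of units $\hik=\C^k$, one at a time. Suppose that the units arrive in a pure state and that nothing else is coupled to the memory. One step is then an isometry from $\hi$ to $\hi\otimes\hik$. Guta and Kiukas \cite{GK} proved that the stationary output of a primitive chain determines this isometry up to a phase and a unitary conjugation. Their theorem is a close relative of the fundamental theorem of matrix product states \cite{FNW2,CPSV}, and has been extended to continuous time \cite{GK2} and to periodic chains \cite{GKG}.

All these results rest on the purity of the output. Purity is lost when the memory also decays into a channel that nobody monitors, or when the input is thermal. A step is then an isometry
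$$
V:\hi\to\hi\otimes\hik\otimes\C^r
$$
whose last factor is discarded, and the output is a general $C^*$-finitely correlated state \cite{FNW}. It does not change under the \emph{gauge transformations}
\begin{equation}\label{eq.gauge}
V\mapsto (w\otimes\id_\hik\otimes u)\,V w^*,\qquad w\in U(D),\quad u\in U(r).
\end{equation}
Our first problem is to decide whether these are the only ambiguities. If they are, then the visible output reveals the whole dynamics, including the coupling to the environment that is never seen.

Linear realisation theory does not settle this. It says that two minimal descriptions of the same output are related by an invertible linear map on the space of memory operators \cite{FNW,IAK,MW}. Such a map need not be a physical change of basis, and open systems with different noise can indeed be indistinguishable \cite{BY}. The difficulty is to find which of these maps preserve complete positivity and the size of the environment.

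Theorem \ref{th.main} gives the answer for almost every chain, in all dimensions $D,k\geq2$. It is governed by the number
$$
r_*:=(k-1)D^2 .
$$
Among chains with the given dimensions, the equivalence class of almost every $V$ is
\begin{itemize}
\item a single gauge orbit if $r\leq r_*$;
\item a finite union of gauge orbits if $r=r_*+1$, with at least $2^{D^2-1}$ orbits on a non-empty open set;
\item locally a family of orbits with $(D^2-1)^2-(kD^2-r)^2$ parameters if $r_*+1<r\leq kD^2$.
\end{itemize}
No chain needs more than $kD^2$ hidden dimensions, so identifiability holds on a fraction $1-1/k$ of the possible range. For example, one observed qubit per step suffices to identify a generic chain whose hidden unit has dimension $D^2$. Below the threshold, almost every chain can be estimated at rate $n^{-1/2}$ from separate measurements on the output units (Corollary \ref{cor.stat}). If the hidden noise is in addition weak and generic, then the chain is identified even among competitors with arbitrarily large environments (Theorem \ref{th.weak}).

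There are two classical points of comparison. Petrie \cite{Petrie} showed that a generic hidden Markov chain is determined up to a relabelling of its hidden states. As in his theorem, and unlike in \cite{GK}, an exceptional set is unavoidable here (Remark \ref{rem.exceptional}). The threshold itself resembles the Ledermann bound of factor analysis, where uniqueness holds generically below the value given by counting parameters \cite{BtB}.

Our second problem concerns a memory coupled by a unitary $U$ to units prepared in a mixed state $\tau$, with the whole output observed. This setting was proposed at the end of \cite{GK}, in connection with local asymptotic normality, and its identifiability was raised for linear systems in \cite{LGN}. After purifying $\tau$, these chains form a null set in the previous model, so they need their own argument. Theorem \ref{th.input} shows that under two explicit conditions the pair $(U,\tau)$ is determined, among such pairs with no larger memory, up to
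$$
(U,\tau)\mapsto\big((w\otimes\id)\,U(w^*\otimes v^*),\ v\tau v^*\big)
$$
and up to the action of $U$ off the support of $\tau$. For every $\tau$ that is neither pure nor maximally mixed, the conditions hold for almost every $U$.

The proof of the threshold starts at a pure chain. Switching on weak hidden noise turns the identification problem, to first order, into the factorisation of a matrix spectral density of size $r_*$ and rank $r-1$. This settles uniqueness on a small open set. To pass from that set to almost all chains, we show that below the threshold the output map is an immersion outside a set of codimension two. Uniqueness then propagates by connectedness and analyticity.

Section \ref{sec.chains} sets up the model and its linear theory, and section \ref{sec.input} treats mixed inputs. Section \ref{sec.intermezzo} is a short digression on matrix pencils. The threshold and its statistical consequences are in section \ref{sec.threshold}, and the longer arguments are deferred to section \ref{sec.proofs}.

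The closest earlier work that we know is by Yauk, Liu and Cirac \cite{YLC}. Under invertibility or cyclicity conditions, they show that two sequentially generated purifications of the same mixed states are related by a matrix product isometry on the hidden units. Our question is when the relation must have the strictly local form \eqref{eq.gauge}. Noisy generators of pure outputs are studied in \cite{Elliott}. Several of our tools come from other subjects. The role of tall spectral factors without zeros is familiar from Anderson and Deistler \cite{AD}, and the reflection of zeros is classical in stochastic realisation \cite{LP}. The removal of a set of codimension two, together with its preimage, is modelled on the treatment of generic global rigidity in \cite{GHT}.

\section{Quantum Markov chains with a hidden environment}\label{sec.chains}

Throughout, $D,k\geq2$, and we put
$$
N:=kD^2,\qquad m:=D^2-1,\qquad n_0:=2D^2-1 .
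$$
We write $M_D$ for the operators on $\hi$ and $\sll$ for the $m$-dimensional space of traceless ones.

\subsection{Output state, Choi matrix and gauge transformations}

Let $\W$ be the $N$-dimensional Hilbert--Schmidt space of maps $A:\hi\to\hi\otimes\hik$. We identify $A$ with its components $(A^1,\dots,A^k)\in M_D^k$, and set $xA:=(xA^i)_i$ and $Ax:=(A^ix)_i$ for $x\in M_D$. An isometry $V$ as in the introduction is a list of Kraus operators $K_1,\dots,K_r\in\W$ with $\sum_\alpha K_\alpha^*K_\alpha=\id$. These isometries form a compact connected real analytic manifold $\V_r$, and `almost every' refers to its unitarily invariant measure. Smaller environments are included by allowing zero Kraus operators.

Operators on $\W$ correspond linearly and bijectively to arrays $(\Phi_{ij})_{i,j=1}^k$ of linear maps on $M_D$, by the rule
$$
\kb{A}{B}\ \longleftrightarrow\ \Phi_{ij}(\rho)=A^i\rho B^{j*}.
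$$
The \emph{Choi matrix} of $V$ is $C=\sum_\alpha\kb{K_\alpha}{K_\alpha}$. It determines $V$ up to the unitary $u$ in \eqref{eq.gauge}. We therefore call any $C\geq0$ for which $T_*:=\sum_i\Phi_{ii}$ preserves the trace a \emph{chain}. For a word $\mathbf w=((i_1,j_1),\dots,(i_n,j_n))$ put $\Phi_{\mathbf w}:=\Phi_{i_nj_n}\circ\dots\circ\Phi_{i_1j_1}$. If $\rho$ is a stationary state of $T_*$, the output state of $n$ units is given by
\begin{equation}\label{eq.output}
\langle i_1\dots i_n|\rho^{out}(n)|j_1\dots j_n\rangle=\tr\Phi_{\mathbf w}(\rho).
\end{equation}

\begin{definition}
Two chains are \emph{equivalent} if they have stationary states for which the outputs agree for all $n$. They are \emph{gauge equivalent} if $\Phi'_{ij}=\Ad_w\circ\,\Phi_{ij}\circ\Ad_w^{-1}$ for a unitary $w$, where $\Ad_w(\rho)=w\rho w^*$. A chain is \emph{simple} if the maps $\Phi_{ij}$ have no common invariant subspace other than $0$ and $M_D$.
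\end{definition}

We use the following standard facts \cite{EHK,SPWC}. A chain is \emph{irreducible} if the $K_\alpha^i$ have no non-trivial common invariant subspace. In that case $1$ is an algebraically simple eigenvalue of $T_*$, and the unique stationary state is faithful. A chain is \emph{primitive} if and only if the products of the $K^i_\alpha$ of some fixed length span $M_D$. In that case $T_*^n$ converges exponentially fast.

Simplicity is an open condition. It implies irreducibility, because the operators supported on an invariant subspace of the $K^i_\alpha$ are preserved by all $\Phi_{ij}$.

Let $F$ be the Fourier matrix and $Z$ the diagonal clock matrix, so that $FZF^{-1}$ is a cyclic shift. The isometry
\begin{equation}\label{eq.example}
2^{-1/2}(F,FZ,0,\dots,0)\in\W
\end{equation}
is primitive, since its products of length $4D$ include multiples of all Weyl operators. By analyticity, almost every element of $\V_r$ is primitive.

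For $1\leq r\leq N$ let $\Ch_r$ be the set of chains of rank exactly $r$, and $\Ch_{\leq r}$ the compact set of chains of rank at most $r$. The set $\Ch_r$ is a real analytic manifold of dimension $2Nr-r^2-D^2$. Its tangent space at $C$ consists of the selfadjoint $\dot C$ with
\begin{equation}\label{eq.tangent}
Q\dot CQ=0,\qquad \tr\circ\,\dot T_*=0,
\end{equation}
where $Q$ projects onto $\ker C$. It is connected. Indeed, the linearly independent lists in $\W^r$ with $S:=\sum K_\alpha^*K_\alpha>0$ form the complement of a proper complex variety, and $K_\alpha\mapsto K_\alpha S^{-1/2}$ maps them onto the isometries with independent Kraus operators. These isometries have full measure in $\V_r$, and on them $V\mapsto C$ is a submersion onto $\Ch_r$.

\subsection{Similarity transformations and the compression map}

Let $\G$ be the group of invertible linear maps on $M_D$ that preserve traces and adjoints. It acts on arrays by $\Phi_{ij}\mapsto G\Phi_{ij}G^{-1}$, and we write $G\cdot C$ for this action. For $\Xi$ in the Lie algebra of $\G$, we write $[\Xi,C]$ for the operator with array $[\Xi,\Phi_{ij}]$. The next lemma is the standard realisation theorem \cite{FNW,IAK,MW}, in the form that we need.

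\begin{lemma}\label{lem.real}
Let $C$ be a simple chain.
\begin{itemize}
\item[(i)] Let $C'$ be a chain with memory dimension $D'\leq D$, having a stationary state for which $\rho^{out}(n_0)$ agrees with that of $C$. Then $D'=D$ and $C'=G\cdot C$ for a unique $G\in\G$. Conversely, if $G\cdot C\geq0$, then $G\cdot C$ is a simple chain equivalent to $C$.
\item[(ii)] If chains $C_l$ converge to $C$, and $G_l\cdot C_l\geq0$ with $G_l\in\G$, then a subsequence of $(G_l)$ converges in $\G$.
\item[(iii)] Along a smooth curve of chains through $C$, the derivative of $\rho^{out}(n_0)$ vanishes if and only if $\dot C=[\Xi,C]$ for some $\Xi$ in the Lie algebra of $\G$. This $\Xi$ is unique, and the derivatives of all $\rho^{out}(n)$ then vanish.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The span of the $\Phi_{\mathbf w}(\rho)$ with $|\mathbf w|\leq\ell$ grows strictly with $\ell$ until it is invariant. So there are $D^2$ words of length at most $D^2-1$, the first one empty, for which these vectors form a basis. They define an isomorphism $\mathsf X:\C^{D^2}\to M_D$. In the same way, $D^2$ functionals $\tr\circ\,\Phi_{\mathbf w}$ define an isomorphism $\mathsf Y:M_D\to\C^{D^2}$ whose first component is the trace. Define $\mathsf X',\mathsf Y'$ from $C'$ with the same words. By \eqref{eq.output},
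$$
\mathsf Y'\mathsf X'=\mathsf Y\mathsf X,\qquad \mathsf Y'\Phi'_{ij}\mathsf X'=\mathsf Y\Phi_{ij}\mathsf X .
$$
The first identity forces $D'=D$. With $G:=\mathsf X'\mathsf X^{-1}=\mathsf Y'^{-1}\mathsf Y$, the second gives $C'=G\cdot C$. The map $G$ preserves the trace, and $G\Phi_{\mathbf w}(\rho)=\Phi'_{\mathbf w}(\rho')$ for every word. Taking the adjoint of either vector exchanges $i$ and $j$ in each letter, so $G$ preserves adjoints. Uniqueness follows from Schur's lemma.

For the converse, $G\cdot C$ is a simple chain, and $G\rho$ is a fixed point of trace one. It is therefore the stationary state, and \eqref{eq.output} is unchanged.

(ii) Along a subsequence, the chains $G_l\cdot C_l$ and their stationary states converge. The limit is equivalent to $C$. Hence $G_l=\mathsf X_l'\mathsf X_l^{-1}$ converges to the map given by (i).

(iii) Suppose that $\mathsf Y\mathsf X$ and $\mathsf Y\Phi_{ij}\mathsf X$ have zero derivative. Then $\Xi:=\dot{\mathsf X}\mathsf X^{-1}=-\mathsf Y^{-1}\dot{\mathsf Y}$ satisfies $\dot\Phi_{ij}=[\Xi,\Phi_{ij}]$ and $\tr\circ\,\Xi=0$. It maps each $\Phi_{\mathbf w}(\rho)$ to its derivative, so it preserves adjoints. Uniqueness is again Schur's lemma. Conversely, \eqref{eq.output} defines a smooth $\G$-invariant function of all trace preserving arrays near $C$, if $\rho$ is taken to be the fixed point of trace one.
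\end{proof}

For an operator $\xi$ on $\sll$, define $\Lin_\xi$ by linearity from
$$
\Lin_{\kb xy}(\rho):=x\rho y^*-\tfrac12(y^*x\rho+\rho y^*x).
$$
Every element of the Lie algebra of $\G$ is uniquely of the form $-i[h,\cdot\,]+\Lin_\xi$, with $h\in\sll$ and $\xi$ selfadjoint \cite{GKS}. Thus $(\Ad_w,\xi)\mapsto\Ad_w\circ\, e^{\Lin_\xi}$ is a chart near the identity of $\G$. The $m^2$ real parameters in $\xi$ describe the similarities that are not gauge transformations.

Let $Q$ be a projection with $QC=0$. We define the \emph{compression map} on selfadjoint $\xi$ by
\begin{equation}\label{eq.D}
\Dm_{C,Q}(\xi):=Q[\Lin_\xi,C]Q=\sum_\alpha\big(L_\alpha\xi L_\alpha^*-R_\alpha\xi R_\alpha^*\big),
\qquad L_\alpha x:=Q(xK_\alpha),\quad R_\alpha x:=Q(K_\alpha x).
\end{equation}
To see the second equality, note that the commutator of $\rho\mapsto x\rho y^*$ with $\kb KK$ is $\kb{xK}{yK}-\kb{Kx}{Ky}$. Its compression vanishes when $x$ or $y$ is the identity. We write $\Dm_C$ when $Q$ projects onto $\ker C$. For $C\in\Ch_r$, this maps a real space of dimension $m^2$ to one of dimension $(N-r)^2$. The two dimensions agree exactly when $r=r_*+1$.

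\begin{lemma}\label{lem.kernel}
The gauge orbits of simple chains in $\Ch_r$ form a real analytic manifold, on which $\pi:=\rho^{out}(n_0)$ is analytic. At the orbit of $C$ we have $\ker d\pi\cong\ker\Dm_C$.
\end{lemma}

\begin{proof}
The compact group $PU(D)$ acts freely by Lemma \ref{lem.real}(i), and the stationary state belongs to a simple eigenvalue. This gives the first claim. By \eqref{eq.tangent}, the vector $[\Xi,C]$ with $\Xi=-i[h,\cdot\,]+\Lin_\xi$ is tangent to $\Ch_r$ if and only if $\Dm_C(\xi)=0$. It is tangent to the orbit if and only if $\xi=0$. Now apply Lemma \ref{lem.real}(iii).
\end{proof}

\section{The equivalence class of a chain with mixed input}\label{sec.input}

Let $U$ be a unitary on $\hi\otimes\hik$, and let $\tau=\sum_{\alpha=1}^r\tau_\alpha\kb{\chi_\alpha}{\chi_\alpha}$ be the spectral decomposition of the input state, with $\tau_\alpha>0$. Define $U_\alpha\in\W$ by $U_\alpha\varphi:=U(\varphi\otimes\chi_\alpha)$, so that $U_\alpha^*U_\beta=\delta_{\alpha\beta}\id$. The pair $(U,\tau)$ defines the chain with Kraus operators $\sqrt{\tau_\alpha}\,U_\alpha$. The influence of the input on the memory is described by the maps
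$$
\Psi_{\alpha\beta}:M_D\to M_D,\qquad\Psi_{\alpha\beta}(z):=U_\alpha^*(z\otimes\id)U_\beta .
$$

\begin{definition}
The pair $(U,\tau)$ is \emph{controllable} if every non-zero subspace of $M_D$ that is invariant under all $\Psi_{\alpha\beta}$ contains $\id$.
\end{definition}

\begin{lemma}\label{lem.geninput}
If $\tau$ is neither pure nor maximally mixed, then $(U,\tau)$ is simple and controllable for almost every $U$.
\end{lemma}

This is proved in section \ref{pf.geninput}. Pure inputs are covered by \cite{GK}. For $\tau=\id/k$ the stationary state $\id/D$ gives a maximally mixed output, whatever $U$ is.

\begin{theorem}\label{th.input}
Let $(U,\tau)$ be simple and controllable, and let $(U',\tau')$ be any pair with memory dimension $D'\leq D$. The two chains are equivalent if and only if $D'=D$ and there are unitaries $w$ on $\hi$ and $v$ on $\hik$ such that
$$
\tau'=v\tau v^*,\qquad U'(w\otimes v)=(w\otimes\id)\,U\quad\text{on }\hi\otimes\operatorname{supp}\tau .
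$$
\end{theorem}

\begin{proof}
The stated relations give gauge equivalent chains. Conversely, let the chains be equivalent. By Lemma \ref{lem.real}, $D'=D$, both chains are simple, and $G\Phi_{ij}=\Phi'_{ij}G$ for some $G\in\G$.

The unital channel $r^{-1}\sum_\alpha\Psi_{\alpha\alpha}$ is irreducible, so it has a faithful stationary state $\sigma$. Since $G$ preserves adjoints, its Choi matrix is selfadjoint. Diagonalising it in the inner product given by $\sigma$, we get
$$
G(\rho)=\sum_{s=1}^p\gamma_s\,x_s\rho x_s^*,\qquad\gamma_s\in\mathbb R\setminus\{0\},\qquad\tr(\sigma x_s^*x_t)=\delta_{st}.
$$
Put $X_{s\alpha}:=x_sU_\alpha\sigma^{1/2}$ and $Y_{t\beta}:=U'_\beta x_t\sigma^{1/2}$. The intertwining relation becomes
\begin{equation}\label{eq.XY}
\sum_{s,\alpha}\gamma_s\tau_\alpha\kb{X_{s\alpha}}{X_{s\alpha}}=\sum_{t,\beta}\gamma_t\tau'_\beta\kb{Y_{t\beta}}{Y_{t\beta}} .
\end{equation}
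The vectors $Y_{t\beta}$ are orthonormal. Hence the right side has rank $pr'$, where $r'$ is the rank of $\tau'$, and so $r'\leq r$. Exchanging the two chains gives $r'=r$. The $X_{s\alpha}$ and the $Y_{t\beta}$ therefore span the same space, and
\begin{equation}\label{eq.u}
x_sU_\alpha=\sum_{t,\beta}u_{t\beta,s\alpha}\,U'_\beta x_t,\qquad u(\gamma\otimes\tau)u^*=\gamma\otimes\tau'
\end{equation}
for a square matrix $u$ of size $pr$. Here $\gamma,\tau,\tau'$ stand for the diagonal matrices of non-zero eigenvalues.

By stationarity of $\sigma$,
$$
\tr u^*u=\sum_{s,\alpha}\|X_{s\alpha}\|^2=\sum_{s,\alpha}\tr\big(\sigma\Psi_{\alpha\alpha}(x_s^*x_s)\big)=pr .
$$
The arithmetic-geometric mean inequality gives $\det u^*u\leq1$, with equality only if $u$ is unitary. Taking determinants in \eqref{eq.u}, we find $\prod_\beta\tau'_\beta\leq\prod_\alpha\tau_\alpha$. Controllability has not been used so far, so we may exchange the chains again and obtain the reverse inequality. Thus $\det u^*u=1$, and $u$ is unitary.

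Let $z_{ss'}:=x_s^*x_{s'}-\delta_{ss'}\id$. From \eqref{eq.u}, the relations $U_\beta'^*U'_{\beta'}=\delta_{\beta\beta'}\id$ and the unitarity of $u$,
$$
\Psi_{\alpha\alpha'}(z_{ss'})=\sum_{t,t',\beta}\overline{u_{t\beta,s\alpha}}\;u_{t'\beta,s'\alpha'}\;z_{tt'} .
$$
So the span of the $z_{ss'}$ is invariant. It does not contain $\id$, because $\tr(\sigma z_{ss'})=0$. By controllability it is zero, that is, $x_s^*x_{s'}=\delta_{ss'}\id$. This forces $p=1$, and $w:=x_1$ is unitary. Finally, extend $\chi_\alpha\mapsto\sum_\beta u_{\beta\alpha}\chi'_\beta$ to a unitary $v$. The two identities in \eqref{eq.u} are then the asserted relations.
\end{proof}

\section{Intermezzo on matrix pencils and spectral factorisation}\label{sec.intermezzo}

This section uses only linear algebra. A \emph{pencil} is a pair of linear maps $L,R:X\to Y$ between finite dimensional Hilbert spaces, with $X\neq0$. We call it \emph{zero-free} if $\lambda L-\mu R$ is injective for all $(\lambda,\mu)\neq(0,0)$. The reason to consider pencils is that for a chain of rank one the map \eqref{eq.D} has the form $\xi\mapsto L\xi L^*-R\xi R^*$. The same map describes the freedom in factorising a spectral density in linear systems theory \cite{AD,LP}.

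\begin{lemma}\label{lem.pencil}
\begin{itemize}
\item[(i)] Let $(L,R)$ and $(L',R')$ be pencils, and let $L$ have a left inverse $L^-$. If $L'-\lambda R'$ is injective for each eigenvalue $\lambda$ of $L^-R$, then $L\otimes L'-R\otimes R'$ is injective.
\item[(ii)] If $(L,R)$ is zero-free and $\xi$ is selfadjoint with $L\xi L^*-R\xi R^*\geq0$, then $\xi=0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Compose with $L^-\otimes\id$ and bring $L^-R$ to triangular form. The result is block triangular, with injective diagonal blocks $L'-\lambda R'$.

(ii) Put $M:=L\xi L^*-R\xi R^*$. If $|z|=1$ and $a\perp\ran(L-zR)$, then $L^*a=\bar zR^*a$. Hence $\langle a|Ma\rangle=0$, and $Ma=0$ by positivity. So each $y\in\ran M$ lies in $\ran(L-zR)$ whenever $|z|=1$. This condition is the vanishing of minors that are polynomial in $z$, so it holds for all $z\in\C$.

Write $y=(L-zR)x(z)$. The function $x$ is entire by Cramer's rule, and it tends to zero at infinity because $R$ is injective. By Liouville's theorem $y=0$. Thus $M=0$, and (i) applied to $(L,R)$ and its complex conjugate gives $\xi=0$.
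\end{proof}

For a subspace $S\subset Y$, let $(L_S,R_S)$ be the pencil followed by the projection onto $S^\perp\cong Y/S$.

\begin{lemma}\label{lem.factor}
Let $(L,R)$ be zero-free, with $\dim X=m$ and $\dim Y=m+q$.
\begin{itemize}
\item[(i)] If $s<q$, then $(L_S,R_S)$ is zero-free for almost every $S$ of dimension $s$. If $\dim S\geq q$, it is never zero-free.
\item[(ii)] There are an operator $P\geq0$ of rank $q$ and distinct selfadjoint operators $\xi_J$, indexed by $J\subset\{1,\dots,m\}$ and with $\xi_\emptyset=0$, with the following properties. Each
$$
P_J:=P+L\xi_JL^*-R\xi_JR^*
$$
is positive of rank $q$, and $\xi\mapsto L_S\xi L_S^*-R_S\xi R_S^*$ is bijective for $S=\ran P_J$.
\end{itemize}
\end{lemma}

The proof is given in section \ref{pf.factor}.

\section{The identifiability threshold}\label{sec.threshold}

\subsection{Pure chains and weak hidden noise}

Fix a primitive isometry $A\in\W$, with chain $C_A:=\kb AA$. Let $Q_A$ project onto $A^\perp$, and define the pencil
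\begin{equation}\label{eq.pencil}
L,R:\sll\to A^\perp,\qquad Lx:=Q_A(xA),\qquad Rx:=Q_A(Ax).
\end{equation}
Since $\dim A^\perp=m+r_*$, the number $q$ of Lemma \ref{lem.factor} is $r_*$. In the language of matrix product states, $\ran(L-e^{ip}R)$ consists of the gauge directions at momentum $p$, and $r_*$ counts the remaining excitations \cite{HOV}.

\begin{lemma}\label{lem.pure}
The chain $C_A$ is simple, and the pencil \eqref{eq.pencil} is zero-free. If $G\in\G$ and $G\cdot C_A\geq0$, then $G=\Ad_w$ for a unitary $w$.
\end{lemma}

\begin{proof}
Let the products of the $A^i$ of length $\ell$ span $M_D$. Then every map $\rho\mapsto x\rho y^*$ is a linear combination of the $\Phi_{\mathbf w}$, so $C_A$ is simple.

Suppose that $\lambda xA-\mu Ax=\nu A$ with $(\lambda,\mu)\neq(0,0)$ and $x\in M_D$. We must show that $x$ is scalar. If $\lambda\neq\mu$, we can subtract a scalar from $x$ to make $\nu=0$. Iteration then gives $\lambda^\ell xy=\mu^\ell yx$ for all $y\in M_D$. Taking $y=\id$ shows that either $x=0$, or $\lambda^\ell=\mu^\ell\neq0$ and $x$ is central. If $\lambda=\mu$, we may take both equal to $1$, and then $[x,y]=\ell\nu y$ for all $y$. So $\nu=0$ and $x$ is central.

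Now let $C':=G\cdot C_A\geq0$. Expand any $x\in M_D$ as $\sum_{\mathbf i}c_{\mathbf i}A^{i_\ell}\cdots A^{i_1}$. The map $\rho\mapsto G(xG^{-1}(\rho)x^*)$ is completely positive, with Kraus operators $\sum_{\mathbf i}c_{\mathbf i}K'^{\,i_\ell}_{\alpha_\ell}\cdots K'^{\,i_1}_{\alpha_1}$. For $x=\kb\varphi\psi$ this says that
$$
\langle\psi|G^{-1}(\rho)\psi\rangle\;G(\kb\varphi\varphi)\geq0\qquad\text{for all }\rho\geq0 .
$$
Taking traces shows that $G^{-1}$ is positive, and it follows that $G$ is positive too. So $G$ is an affine bijection of the state space. By Kadison's theorem \cite{Kadison}, it is either $\Ad_w$ or $\Ad_w$ composed with transposition.

In the second case $C'$ is gauge equivalent to the array $\rho\mapsto\bar A^j\rho\bar A^{i*}$. Its Choi matrix is the partial transpose of $\kb{\bar A}{\bar A}$ on $\W=M_D\otimes\C^k$. The $A^i$ are not all proportional, so $\bar A$ is an entangled vector and this partial transpose is not positive. Hence only the first case occurs.
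\end{proof}

\begin{theorem}\label{th.weak}
Let $A$ be a primitive isometry and let $A,B_2,\dots,B_r\in\W$ be linearly independent. Assume that
\begin{equation}\label{eq.zerofree}
\lambda xA-\mu Ax\notin\operatorname{span}\{A,B_2,\dots,B_r\}\qquad\text{for all }x\in\sll\setminus\{0\}\text{ and }(\lambda,\mu)\neq(0,0).
\end{equation}
Then there is $\epsilon>0$ with the following property. Let $C$ be a chain with Kraus operators $\tilde A,t\tilde B_2,\dots,t\tilde B_r$, where $\|\tilde A-A\|$, $\|\tilde B_\alpha-B_\alpha\|$ and $|t|$ are less than $\epsilon$. Then every chain equivalent to $C$ with memory dimension at most $D$, and with an environment of any dimension, is gauge equivalent to $C$.

Condition \eqref{eq.zerofree} holds for almost all $B_2,\dots,B_r$ if $r\leq r_*$, and for none if $r>r_*$.
\end{theorem}

\begin{proof}
Condition \eqref{eq.zerofree} says that $(L_S,R_S)$ is zero-free, where $S$ is spanned by the $r-1$ vectors $Q_AB_\alpha$. The last assertion is therefore Lemma \ref{lem.factor}(i).

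Suppose that no $\epsilon$ works. We obtain counterexamples $C_l\to C_A$ with $\tilde A_l\to A$ and $\tilde B_{\alpha,l}\to B_\alpha$. Let $Q_l$ project onto the orthogonal complement of these $r$ vectors. Then $Q_lC_l=0$, and $Q_l$ converges to the projection $Q$ onto $\{A,B_2,\dots,B_r\}^\perp$.

For large $l$ the chain $C_l$ is simple. By Lemma \ref{lem.real}(i) there are $G_l\in\G$, none of them a unitary conjugation, with $G_l\cdot C_l\geq0$. By Lemmas \ref{lem.real}(ii) and \ref{lem.pure}, a subsequence converges to a unitary conjugation. Along it we can write $G_l=\Ad_{w_l}\circ\,e^{\Lin_{\xi_l}}$ with $0\neq\xi_l\to0$. Then
$$
0\leq Q_l\big(e^{\Lin_{\xi_l}}\cdot C_l\big)Q_l=\Dm_{C_l,Q_l}(\xi_l)+O(\|\xi_l\|^2).
$$
Divide by $\|\xi_l\|$ and pass to a further subsequence. This gives $\xi\neq0$ with $\Dm_{C_A,Q}(\xi)=L_S\xi L_S^*-R_S\xi R_S^*\geq0$, contrary to Lemma \ref{lem.pencil}(ii).
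\end{proof}

\subsection{Main result}

We call a chain $C$ \emph{regular} if it is simple and $\Dm_C$ has maximal rank. The regular chains of rank $r$ form an open semialgebraic subset $\Ch_r^{reg}$ of $\Ch_{\leq r}$. A primitive chain of rank one is regular, by Lemmas \ref{lem.pure} and \ref{lem.pencil}(ii). For higher rank we have the following estimate, proved in section \ref{pf.codim}.

\begin{proposition}\label{prop.codim}
Let $2\leq r\leq N$. The set $\Ch_r\setminus\Ch_r^{reg}$ has codimension at least one in $\Ch_r$. If $r\leq r_*$, it has codimension at least two.
\end{proposition}

\begin{theorem}\label{th.main}
Let $D,k\geq2$, $1\leq r\leq kD^2$ and $r_*=(k-1)D^2$. For almost every $V\in\V_r$, no chain with a smaller memory is equivalent to $V$, and equivalence to $V$ within $\V_r$ is decided by the state of $2D^2-1$ output units. Moreover:
\begin{itemize}
\item[(i)] If $r\leq r_*$, then for almost every $V$, an isometry $V'\in\V_r$ is equivalent to $V$ if and only if
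$$
V'=(w\otimes\id_\hik\otimes u)\,Vw^*\qquad\text{for some }w\in U(D),\ u\in U(r).
$$
\item[(ii)] If $r=r_*+1$, then for almost every $V$ the equivalence class in $\V_r$ is a finite union of gauge orbits. For $V$ in a non-empty open set it contains at least $2^{D^2-1}$ orbits.
\item[(iii)] If $r>r_*+1$, then for almost every $V$ the gauge orbits in $\V_r$ that are equivalent to $V$ form, near the orbit of $V$, a manifold of dimension
$$
(D^2-1)^2-(kD^2-r)^2>0 .
$$
\end{itemize}
\end{theorem}

\begin{proof}
Almost every chain in $\Ch_r$ is regular, so the opening assertions follow from Lemma \ref{lem.real}. In case (iii), $\Dm_C$ is surjective on $\Ch_r^{reg}$. By Lemma \ref{lem.kernel}, $\ker d\pi$ has the constant dimension $m^2-(N-r)^2$ there, and the constant rank theorem gives the claim. For $r=1$, statement (i) follows from Lemma \ref{lem.pure}, and is the theorem of \cite{GK}.

Assume from now on that $2\leq r\leq r_*+1$. Then $\Dm_C$ is injective on $\Ch_r^{reg}$, so $\pi$ is an immersion of $\Ch_r^{reg}/PU(D)$. Put $c=2$ in case (i) and $c=1$ in case (ii). We use the elementary dimension theory of semialgebraic sets \cite{BCR}.

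\emph{Step 1: removing the classes that contain a non-regular chain.}
Let $\mathcal Z$ be the set of simple chains in $\Ch_{\leq r}\setminus\Ch_r^{reg}$. We have $\dim\Ch_r-\dim\Ch_{r-1}=2(N-r)+1\geq2$, so Proposition \ref{prop.codim} gives $\dim\mathcal Z\leq\dim\Ch_r-c$. The map $\pi$ is semialgebraic and constant on gauge orbits, which have dimension $m$. Hence
$$
\dim\pi(\mathcal Z)\leq\dim\Ch_r-m-c .
$$
The fibres of $\pi$ in $\Ch_r^{reg}$ have dimension $m$. Therefore the complement in $\Ch_r$ of
$$
\Ch^\circ:=\{C\in\Ch_r^{reg}:\pi(C)\notin\pi(\mathcal Z)\}
$$
has codimension at least $c$.

The set $\Ch^\circ$ is open. Indeed, suppose that $C_l\to C\in\Ch_r^{reg}$ and $G_l\cdot C_l\in\mathcal Z$. By Lemma \ref{lem.real}(ii), a subsequence of $G_l\cdot C_l$ converges to a simple chain $G\cdot C$. This chain lies in $\mathcal Z$ because $\Ch_r^{reg}$ is open, so $C\notin\Ch^\circ$.

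By construction, every chain in $\Ch_{\leq r}$ that is equivalent to a member of $\Ch^\circ$ is itself in $\Ch^\circ$. On the manifold $\mathcal M:=\Ch^\circ/PU(D)$, the fibres of $\pi$ are compact by Lemma \ref{lem.real}(ii), and discrete because $\pi$ is an immersion. So they are finite. This proves the first claim of (ii). The second claim is proved in section \ref{pf.critical}.

\emph{Step 2: non-uniqueness is an analytic condition.}
Let $\mathcal N\subset\mathcal M$ consist of the points whose fibre has more than one element. Take $p_0\in\mathcal M$, with fibre $\{p_0,\dots,p_s\}$. Choose disjoint neighbourhoods $O_0,\dots,O_s$ of these points on which $\pi$ is an analytic embedding. By Lemma \ref{lem.real}(ii), the whole fibre of any $p$ close enough to $p_0$ lies in $O_0\cup\dots\cup O_s$. For such $p$,
$$
p\in\mathcal N\quad\Longleftrightarrow\quad\pi(p)\in\pi(O_1)\cup\dots\cup\pi(O_s).
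$$
Each $\pi(O_j)$ is an analytic submanifold through $\pi(p_0)$, so near that point it is the zero set of a real analytic function. Thus near every point of $\mathcal M$, the set $\mathcal N$ is the zero set of a real analytic function.

\emph{Step 3: connectedness.}
Let $r\leq r_*$. Removing a closed semialgebraic set of codimension two does not disconnect the manifold $\Ch_r$, so $\mathcal M$ is connected. By Step 2 and the identity theorem, the interior of $\mathcal N$ is also closed. Hence either $\mathcal N=\mathcal M$, or $\mathcal N$ is a closed null set.

Choose $A,B_2,\dots,B_r$ and $\epsilon$ as in Theorem \ref{th.weak}. For small fixed $t>0$, consider the isometries with independent Kraus operators such that $\|K_1-A\|<\epsilon$ and $\|K_\alpha/t-B_\alpha\|<\epsilon$ for $\alpha\geq2$. This open set contains the normalisation of $(A,tB_2,\dots,tB_r)$, so it is non-empty. Its image in $\Ch_r$ is open and therefore meets the dense set $\Ch^\circ$. By Theorem \ref{th.weak}, this gives a point of $\mathcal M\setminus\mathcal N$. So $\mathcal N$ is a null set, which proves (i).
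\end{proof}

\begin{remark}
The dimensions need not be known in advance. Take two equivalent chains, each of which is below the threshold and outside the exceptional set for its own values of $D$ and $r$. Both are simple, so their memories have the same dimension. Applying (i) to the one with the larger $r$ shows that they are gauge equivalent.
\end{remark}

\begin{remark}\label{rem.exceptional}
For $r\geq2$, `almost every' cannot be replaced by `every primitive'. Let $\Phi_{ij}$ be the array of $C_A$, and let $G=(1-t)\,\mathrm{Id}+t\Ad_x$ with $x$ a non-scalar unitary and $t>0$ small. The chains $G\circ\Phi_{ij}$ and $\Phi_{ij}\circ G$ describe memory noise after and before the emission. They have rank at most two, and they are primitive, simple and similar through $G$. By the uniqueness in Lemma \ref{lem.real}(i), they are equivalent but not gauge equivalent.
\end{remark}

\subsection{Estimation and Fisher information}

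For pure chains, directions inside an equivalence class carry no quantum Fisher information \cite{GK}. We can now say exactly which directions carry none for a generic mixed output. Write $F_n$ for the quantum Fisher information of $\rho^{out}(n)$, defined through the symmetric logarithmic derivative, and put $d(C,C'):=\min_w\|C-\Ad_w\cdot\,C'\|$.

\begin{corollary}\label{cor.stat}
\begin{itemize}
\item[(i)] Let $r\leq r_*$, and measure each of $n$ consecutive units of the stationary output with a fixed finite informationally complete POVM. There are estimators $\hat C_n\in\Ch_{\leq r}$ such that $\mathbb E\,d(\hat C_n,C)^2=O(1/n)$ for almost every $C\in\Ch_r$, with a constant depending on $C$.
\item[(ii)] Let $1\leq r\leq N$. At almost every $C\in\Ch_r$, each tangent direction satisfies either $F_n=0$ for all $n$, or $\liminf_n F_n/n>0$. The directions of the first kind form a linear space. Modulo gauge directions, its dimension is $\max\{0,(D^2-1)^2-(kD^2-r)^2\}$.
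\end{itemize}
\end{corollary}

The proof is in section \ref{pf.stat}.

\section{Proofs}\label{sec.proofs}

\subsection{Proof of Lemma \ref{lem.geninput}}\label{pf.geninput}

Complete the $\chi_\alpha$ to an eigenbasis of $\tau$ and use it as the basis of $\hik$. This does not affect simplicity. We have $\tau_1,\tau_2>0$, and $\tau_i\neq\tau_j$ for some $i,j\leq k$. Consider three conditions on $U$:
\begin{itemize}
\item[(a)] the chain is simple;
\item[(b)] $\Psi_{11}$ and $\Psi_{22}$ act irreducibly on $M_D/\C\id$;
\item[(c)] no non-zero functional $f$ satisfies $f\circ\Psi_{11}=f\circ\Psi_{22}=f$.
\end{itemize}
Conditions (b) and (c) imply controllability. Indeed, by (b), a non-zero invariant subspace not containing $\id$ would be a complement of $\C\id$. The functional that vanishes on it and equals $1$ at $\id$ would violate (c).

By Burnside's theorem for (a) and (b), and directly for (c), each condition fails on the zero set of polynomials in $U$ and $\bar U$. The unitary group is connected, so it suffices to give one example for each condition.

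Take $U=e^{i\epsilon H}$ with $H=\sum_{ij}H_{ij}\otimes\kb{\chi_i}{\chi_j}$. As $\epsilon\to0$,
$$
\frac{\Phi_{ij}(\rho)-\delta_{ij}\tau_i\rho}{i\epsilon}\to\tau_jH_{ij}\rho-\tau_i\rho H_{ij},
\qquad\frac{\Psi_{\alpha\alpha}(z)-z}{i\epsilon}\to[z,H_{\alpha\alpha}] .
$$
Choose selfadjoint $H_{11},H_{22}$ that generate the Lie algebra $\sll$. The only non-trivial subspaces of $M_D$ invariant under both commutators are $\C\id$ and $\sll$. If $\tau_i\neq\tau_j$ and $H_{ij}$ is not scalar, then $\rho\mapsto\tau_jH_{ij}\rho-\tau_i\rho H_{ij}$ preserves neither of them. Irreducibility is an open condition, so (a) and (b) hold for small $\epsilon\neq0$.

For (c), let $U$ exchange $e_j\otimes\chi_1$ with $e_{j-1}\otimes\chi_2$ for $2\leq j\leq D$, and fix the other basis vectors. Input $\chi_1$ drives the memory to $e_1$, and input $\chi_2$ drives it to $e_D$. That is, $\Psi_{11}^{D-1}(z)=z_{11}\id$ and $\Psi_{22}^{D-1}(z)=z_{DD}\id$. A common fixed functional satisfies $f(z)=z_{11}f(\id)=z_{DD}f(\id)$ for all $z$, so it is zero. \qed

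\subsection{Proof of Lemma \ref{lem.factor}}\label{pf.factor}

Since the pencil is zero-free, the map
$$
f:\mathbb P^1\times\mathbb P(X)\to\mathbb P(Y),\qquad([\lambda:\mu],[x])\mapsto[(\lambda L-\mu R)x]
$$
is well defined. Its domain has complex dimension $m$. By parametric transversality, $f$ is transverse to $\mathbb P(S)$ for almost every $S$ of a given dimension $s$.

(i) If $s<q$, then $\mathbb P(S)$ has codimension greater than $m$. Transversality then means that it misses the image of $f$, so $(L_S,R_S)$ is zero-free. If $s\geq q$, then $\dim Y/S\leq m$, and some member of the pencil $(L_S,R_S)$ has a kernel.

(ii) We first choose $S$ of dimension $q$ such that $\det(L_S-\zeta R_S)$ has $m$ non-zero roots $z_1,\dots,z_m$, and
\begin{equation}\label{eq.roots}
\text{the $2m$ numbers } z_a,\ 1/\bar z_a\text{ are distinct.}
\end{equation}
For each fixed $(\lambda,\mu)\neq(0,0)$, the map $\lambda L_S-\mu R_S$ is invertible for almost every $S$. In particular $L_S$ and $R_S$ are almost surely invertible, so there are $m$ non-zero roots, counted with multiplicity. If $(L_S-zR_S)x=0$ with $x\neq0$, then transversality says that $L_S-zR_S$ has corank one and that $R_Sx$ is not in its range. By Jacobi's formula, $z$ is a simple root.

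Next, when $R_S$ is invertible, the map $\xi\mapsto R_S^{-1}(L_S\xi L_S^*-R_S\xi R_S^*)R_S^{*-1}$ has eigenvalues $z_a\bar z_b-1$. Hence
\begin{equation}\label{eq.stein}
\xi\mapsto L_S\xi L_S^*-R_S\xi R_S^*\ \text{ is bijective}\quad\Longleftrightarrow\quad z_a\bar z_b\neq1\ \text{ for all }a,b .
\end{equation}
To see that this holds almost surely, consider independent $q$-dimensional subspaces $S\subset Y$ and $S'\subset\bar Y$. Invertibility of $L_S\otimes\bar L_{S'}-R_S\otimes\bar R_{S'}$ is a Zariski open condition on $(S,S')$. It is not empty. Indeed, first fix $S'$ with $\bar L_{S'}$ invertible, so that $\bar L_{S'}-\lambda\bar R_{S'}$ is singular for only finitely many $\lambda$. Then choose $S$ so that $L_S$ and the corresponding maps $\lambda L_S-R_S$ are invertible, and apply Lemma \ref{lem.pencil}(i). The pairs $(S,\bar S)$ are Zariski dense, so \eqref{eq.stein} holds for some $S$, and hence for almost all $S$. This establishes \eqref{eq.roots}.

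Let $B:\C^q\to Y$ have range $S$. Put $P:=BB^*$ and
$$
p_B(\zeta):=\det\,[\,L-\zeta R,\ B\,],
$$
which is a non-zero multiple of $\det(L_S-\zeta R_S)$. Let $z$ be a root. Then $(L-zR)x=Bb$ for some $x\neq0$, and $b\neq0$ because $(L,R)$ is zero-free. After rescaling $x$ and making a unitary change of basis in $\C^q$, we may assume that the first column of $B$ is $(L-zR)x$. Replace this column by $(\bar zL-R)x$ and call the result $B'$. Expanding the two rank one terms gives
$$
B'B'^*=BB^*+L\xi L^*-R\xi R^*,\qquad\xi=(|z|^2-1)\kb xx .
$$
Modulo $\ran(L-\zeta R)$, the old column equals $(\zeta-z)Rx$ and the new one equals $(\bar z\zeta-1)Rx$. Therefore
$$
(\zeta-z)\,p_{B'}(\zeta)=(\bar z\zeta-1)\,p_B(\zeta).
$$
So $B'$ is injective, and its roots are those of $B$ with $z$ replaced by $1/\bar z$.

Perform this operation successively for the roots $z_a$ with $a\in J$, and let $\xi_J$ be the sum of the operators $\xi$ that arise. Then $P_J$ is positive of rank $q$. By \eqref{eq.roots}, different sets $J$ give different sets of roots. The roots are determined by $\ran P_J$, so the $\xi_J$ are distinct. Each set of roots contains exactly one member of each pair $\{z_a,1/\bar z_a\}$, so \eqref{eq.stein} gives the required bijectivity. \qed

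\subsection{Proof of Proposition \ref{prop.codim}}\label{pf.codim}

We first drop the normalisation and work in $E:=\W^r$, treating a list of Kraus operators and its complex conjugate as independent variables $\mathbf A,\mathbf B\in E$.

Let $Y_1\subset E\times E$ be the set where the matrices $\sum_\alpha A^i_\alpha\otimes B^j_\alpha$, for $1\leq i,j\leq k$, do not generate the algebra $M_D\otimes M_D$. If both lists are linearly independent, with spans $\mathcal A$ and $\mathcal B$, define
$$
\Dm_{\mathbf A,\mathbf B}:\sll\otimes\sll\to(\W/\mathcal A)\otimes(\W/\mathcal B),\qquad
x\otimes y\mapsto\sum_\alpha\big([xA_\alpha]\otimes[yB_\alpha]-[A_\alpha x]\otimes[B_\alpha y]\big).
$$
Let $Y_2$ be the set where one of the lists is dependent or this map does not have maximal rank. Both $Y_1$ and $Y_2$ are complex algebraic sets, invariant under separate rescalings of $\mathbf A$ and $\mathbf B$. Put
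$$
Y_j^{\mathbb R}:=\{\mathbf K\in E:(\mathbf K,\bar{\mathbf K})\in Y_j\}.
$$
The complexification of $\Dm_C$ is $\Dm_{\mathbf K,\bar{\mathbf K}}$. By Burnside's theorem, an isometry $\mathbf K$ therefore defines a chain in $\Ch_r^{reg}$ exactly when $\mathbf K\notin Y_1^{\mathbb R}\cup Y_2^{\mathbb R}$.

\emph{Step 1: a test for codimension two.}
Suppose that there are $\mathbf B\in E$ and a two-dimensional subspace $\Lambda\subset E$ such that $(\mathbf A,\mathbf B)\notin Y_j$ for all $\mathbf A\in\Lambda\setminus\{0\}$. We claim that $Y_j^{\mathbb R}$ has real codimension at least two.

The pairs $(\mathbf K,\bar{\mathbf K})$ are a real form of $E\times E$. So a component of $Y_j$ of complex codimension at least two contributes a set of real codimension at least two. Any other component is the zero set of an irreducible polynomial, which is homogeneous in $\mathbf A$ and in $\mathbf B$ by scale invariance. If its degree in $\mathbf A$ were positive, it would vanish at $(\mathbf A,\mathbf B)$ for some non-zero $\mathbf A\in\Lambda$. So it depends only on the second variable. Its contribution to $Y_j^{\mathbb R}$ is then a complex hypersurface of $E$, which has real codimension two.

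\emph{Step 2: the set $Y_1$.}
Let $A$ be the isometry \eqref{eq.example}, and take
$$
\mathbf A=\big(sA,\ t(A^1,2A^2,0,\dots,0),\ 0,\dots,0\big),\qquad
\mathbf B=\big(A,\ (A^1,3A^2,0,\dots,0),\ 0,\dots,0\big).
$$
For $i,j\in\{1,2\}$ the generators are $(s+2^{i-1}3^{j-1}t)\,A^i\otimes A^j$. If $(s,t)\neq(0,0)$, at most one of the four coefficients vanishes. So for some $j$ the algebra contains $A^1\otimes A^j$, $A^2\otimes A^j$ and their inverses. It then contains
$$
(A^1)^{-1}A^2\otimes\id=Z\otimes\id\qquad\text{and}\qquad A^2(A^1)^{-1}\otimes\id=FZF^{-1}\otimes\id,
$$
which generate $M_D\otimes\id$. In the same way it contains $\id\otimes M_D$. By Step 1, $Y_1^{\mathbb R}$ has codimension at least two for every $r\geq2$.

\emph{Step 3: the set $Y_2$ for $r\leq r_*$.}
Consider the algebraic cone of lists $\mathbf A$ for which
\begin{equation}\label{eq.inj}
M_D\oplus\C^{r-1}\to\W,\qquad(x,\lambda_2,\dots,\lambda_r)\mapsto xA_1+\sum_{\alpha\geq2}\lambda_\alpha A_\alpha
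\end{equation}
is not injective. There are two ways for this to happen. The $D\times kD$ matrix $(A_1^1,\dots,A_1^k)$ may have rank less than $D$, which has complex codimension $(k-1)D+1$. Otherwise $A_2,\dots,A_r$ are dependent in the $r_*$-dimensional space $\W/M_DA_1$, which has complex codimension $r_*-r+2$. Both numbers are at least two. Hence there is a two-dimensional $\Lambda$ that meets the cone only at the origin. For $\mathbf A\in\Lambda\setminus\{0\}$, injectivity of \eqref{eq.inj} shows that the list is independent and that $x\mapsto[xA_1]\in\W/\mathcal A$ is injective on $\sll$.

By the last assertion of Theorem \ref{th.weak}, there is an independent list $B_1,\dots,B_r$ for which the pencil $y\mapsto[yB_1]$, $y\mapsto[B_1y]$ from $\sll$ to $\W/\mathcal B$ is zero-free. Put $\mathbf B_\epsilon:=(B_1,\epsilon B_2,\dots,\epsilon B_r)$, which has the same span for $\epsilon\neq0$. As $\epsilon\to0$, the map $\Dm_{\mathbf A,\mathbf B_\epsilon}$ converges to its term $\alpha=1$, uniformly for $\mathbf A$ in the unit sphere of $\Lambda$. That term is injective by Lemma \ref{lem.pencil}(i). By compactness, for small $\epsilon\neq0$ the map $\Dm_{\mathbf A,\mathbf B_\epsilon}$ is injective for all $\mathbf A\in\Lambda\setminus\{0\}$. By Step 1, $Y_2^{\mathbb R}$ has codimension at least two.

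\emph{Step 4: the set $Y_2$ for $r>r_*$.}
Apply Lemma \ref{lem.factor}(ii) to the pencil \eqref{eq.pencil}. It gives a subspace of dimension $r_*+1$ containing $A$, such that $\Dm_{C_A,Q}$ is surjective when $Q$ projects onto its orthogonal complement. Surjectivity persists when we enlarge the subspace to one with a basis $A,B_2,\dots,B_r$. So $(A,\epsilon B_2,\dots,\epsilon B_r)\notin Y_2^{\mathbb R}$ for small $\epsilon\neq0$. Thus $Y_2^{\mathbb R}$ is a proper real algebraic subset of $E$, and has codimension at least one.

\emph{Step 5: restoring the normalisation.}
We first dispose of the reducible isometries. Those that leave a given $s$-dimensional subspace invariant form a submanifold of $\V_r$ of codimension $2krs(D-s)$. The subspace depends on $2s(D-s)$ real parameters. So the reducible isometries have codimension at least two.

Let $T$ be the dual of $T_*$, and for selfadjoint $h$ consider
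$$
\Theta(\mathbf K,h):=e^{\tr h}\,\big(e^hK_\alpha e^{-h}\big)_\alpha\in E,\qquad\mathbf K\in\V_r .
$$
The derivative of $\sum_\alpha K_\alpha^*K_\alpha$ in the direction $h$ is $2\big((\tr h)\id+T(h)-h\big)$. If $\mathbf K$ is irreducible, this vanishes only for $h=0$: pairing with the stationary state gives $\tr h=0$, and then $T(h)=h$ makes $h$ scalar. So $\Theta$ is a local diffeomorphism at $(\mathbf K,0)$.

The sets $Y_j^{\mathbb R}$ are invariant under rescaling and under simultaneous conjugation of all components. Hence $\Theta(\mathbf K,h)\in Y_j^{\mathbb R}$ if and only if $\mathbf K\in Y_j^{\mathbb R}$. The codimension bounds of Steps 2--4 therefore hold in $\V_r$ near every irreducible point. They pass to $\Ch_r$ because $V\mapsto C$ is a submersion. \qed

\subsection{Proof of the lower bound in Theorem \ref{th.main}(ii)}\label{pf.critical}

Apply Lemma \ref{lem.factor}(ii) to the pencil \eqref{eq.pencil}, and write $P=\sum_{\alpha=2}^r\kb{B_\alpha}{B_\alpha}$ with $r=r_*+1$. For $t>0$ let $C_t\in\Ch_r$ have Kraus operators
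$$
AS_t^{-1/2},\qquad\sqrt t\,B_\alpha S_t^{-1/2},\qquad\text{where }S_t:=\id+t\sum_\alpha B_\alpha^*B_\alpha .
$$
The matrix $C_t$ extends analytically to $t$ near $0$, with $C_0=C_A$ and $Q_AC_tQ_A=tP+O(t^2)$.

Consider $e^{t\Lin_\xi}\cdot C_t$ in the decomposition $\W=\C A\oplus A^\perp$, for bounded $\xi$ and small $t$. Its corner on $\C A$ is positive, and its off-diagonal blocks are $O(t)$. By \eqref{eq.D}, its Schur complement on $A^\perp$ is $t\Sigma(t,\xi)$, where $\Sigma$ is analytic and
$$
\Sigma(0,\xi)=P+L\xi L^*-R\xi R^* .
$$
Near $(0,\xi_J)$, the block of $\Sigma$ on $\ran P_J$ is positive definite. Let $\Sigma_J(t,\xi)$ be the Schur complement of that block. It acts on the $m$-dimensional kernel of $P_J$ in $A^\perp$. We have $\Sigma_J(0,\xi_J)=0$, and the derivative in $\xi$ at that point is the bijection of Lemma \ref{lem.factor}(ii).

The implicit function theorem gives solutions $\xi_J(t)\to\xi_J$ of $\Sigma_J=0$, at which the derivative in $\xi$ is still invertible. Fix a small $t>0$ and put $\eta_J:=t\xi_J(t)$. Each $e^{\Lin_{\eta_J}}\cdot C_t$ is positive definite on $\C A\oplus\ran P_J$ and has zero Schur complement. So it is positive of rank $r$.

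Now apply the implicit function theorem to the same equations, with $C_t$ replaced by a nearby $C\in\Ch_r$. We obtain $2^m$ distinct small operators $\eta_J(C)$ with $e^{\Lin_{\eta_J(C)}}\cdot C\in\Ch_r$. The chain $C$ is close to $C_A$ and hence simple, so all these chains are equivalent to $C$.

If two of them were gauge equivalent, Lemma \ref{lem.real}(i) would give $e^{\Lin_{\eta_J(C)}}=\Ad_w\circ\,e^{\Lin_{\eta_{J'}(C)}}$, with $\Ad_w$ close to the identity. Since $(\Ad_w,\xi)\mapsto\Ad_w\circ\,e^{\Lin_\xi}$ is a chart, this forces $J=J'$. \qed

\subsection{Proof of Corollary \ref{cor.stat}}\label{pf.stat}

We may assume that $C$ is regular and primitive. Correlations between distant blocks of the output then decay exponentially.

(i) Assume also that $C$ satisfies the conclusion of Theorem \ref{th.main}(i). Let $C'\in\Ch_{\leq r}$, let $\rho'$ be any of its stationary states, and write $\pi(C',\rho')$ for the output on $n_0$ units. We claim that
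$$
d(C',C)\leq\kappa\,\|\pi(C',\rho')-\pi(C)\|
$$
for a constant $\kappa$ depending only on $C$. Near the orbit of $C$ this holds because $\pi$ is an immersion. On the remaining compact set of pairs $(C',\rho')$, the right side is bounded away from zero, by Lemma \ref{lem.real}(i) and Theorem \ref{th.main}(i).

Linear inversion of the empirical frequencies of outcome blocks of length $n_0$ gives an unbiased estimator $\hat\pi_n$ of $\pi(C)$. By the decay of correlations, $\mathbb E\|\hat\pi_n-\pi(C)\|^2=O(1/n)$. Let $(\hat C_n,\hat\rho_n)$ minimise $\|\pi(C',\rho')-\hat\pi_n\|$. Then $d(\hat C_n,C)\leq2\kappa\|\hat\pi_n-\pi(C)\|$, and the claim follows.

(ii) If $d\pi(\dot C)=0$, then all output states have zero derivative by Lemma \ref{lem.real}(iii), so $F_n=0$. Otherwise some observable on $n_0$ units has a mean with non-zero derivative. Let $X_n$ be the sum of its translates inside $n$ units. The derivative of $\langle X_n\rangle$ grows linearly in $n$, while $\operatorname{Var}X_n=O(n)$. The Cauchy--Schwarz bound $(\partial\langle X_n\rangle)^2\leq F_n\operatorname{Var}X_n$ gives $\liminf F_n/n>0$. The dimension count is Lemma \ref{lem.kernel}. \qed

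\section{Conclusions}

The identifiability theorem of Guta and Kiukas survives the loss of purity to a large extent. For almost every chain it holds, among chains of the same or smaller dimensions, with a hidden unit of dimension up to $(k-1)D^2$. With one more dimension it fails on an open set, where the ambiguity is the reflection of zeros known from spectral factorisation. It also holds within the class of chains with mixed i.i.d.\ inputs, for almost every interaction, unless the input is maximally mixed.

Several questions remain. Outside the weak noise regime of Theorem \ref{th.weak}, we have not excluded competitors with a larger environment, and we have not considered competitors with a larger memory. The estimator of Corollary \ref{cor.stat} solves a non-convex problem, and we make no claim about its computational cost or the optimality of its constant. Finally, when the output is measured in a single fixed basis, only the maps $\Phi_{ii}$ are seen. It would be interesting to find the corresponding threshold for such classical records, and its analogue in continuous time.

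\end{document}
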